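# Order-Optimal Decay Rates for Online Data-Driven Control of Uniformly Controllable and Observable Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast an unknown, slowly varying linear system can be regulated from online data. The system is bounded, uniformly controllable in $\nu$ steps and uniformly observable in $\mu$ steps. Bounds on these properties, on the variation and on the noise are known. We give an output-feedback algorithm whose design step is always feasible and which needs neither an initial stabilizing gain nor an excitation condition. Suppose that there are $m$ inputs and $p$ outputs, and that the matrices vary with smoothness order $k$ on a sufficiently long time scale $1/\varepsilon$. Up to an offset proportional to the noise bound, the state then decays exponentially at the rate $O\big(((m+p)\varepsilon)^{k/(\nu+\mu-1)}\big)$ per step. For analytic variation the rate is $\exp(-c/((m+p)\varepsilon))$. Lower bounds, valid also for randomized controllers, match the dependence on $\varepsilon$ around every controllable pair with measured state. On explicit families they also match the dependence on $m+p$, for all $\nu$ and $\mu$.

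## I. Introduction

Data-driven control seeks guarantees for plants of which only measured trajectories are available. For linear time-invariant systems, the fundamental lemma [1] has led to direct designs [2] and to a theory of when data suffice for a design [3]. For linear time-varying (LTV) systems, data lose their value as they age, so learning must continue during operation.

Liu, Chen and Eising [4] consider LTV systems with measured state and $L$-Lipschitz matrices. They start from a stabilizing gain and periodically replace it by solving linear matrix inequalities (LMIs). Their main theorem gives practical exponential stability, provided that all these LMIs are feasible and that the resulting Lyapunov matrices satisfy uniform bounds and a compatibility condition. The certified rate is never better than that of the initial gain, however small $L$ is. In [5] the updates are event-triggered. In [6], recursive feasibility is obtained from a gain that stabilizes an entire prior uncertainty set. The methods of [7], [8] give bounded-input and finite-gain stability on a known convex set of stabilizable models. It is shown in [9] that an adaptive controller with a convolution bound retains any rate slower than its nominal one under sufficiently slow variation. None of these works identifies the best rate that a given variation permits.

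This paper determines that rate for bounded, uniformly controllable and observable systems that vary sufficiently slowly. In this class, Theorem 1 removes the feasibility hypothesis, the compatibility condition and the initial gain from the main theorem of [4]. It allows noisy output measurements, and its rate tends to zero with the variation. Theorem 2 is the converse. In the setting of [4], the two theorems show that the optimal rate near any controllable pair with controllability index $\nu$ is of exact order $L^{1/\nu}$.

Several ingredients come from earlier work. Lifted input-output models, and the use of the estimator covariance to avoid singular designs, appear in [10]. We also use local polynomial models of the parameters [11], ellipsoidal estimation [12], and optimism with a determinant potential [13]. The converse builds on the use of Gaussian system matrices in [14], which bounds the transient for time-invariant plants. Our random trajectory is a real matrix version of the Gaussian power series of [15]. The determinant identity used to analyze it is a form of the Blaschke factorization of the Szegő kernel [16].

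*Notation.* $\mathbb N$ and $\mathbb N_+$ are the non-negative and positive integers. The Euclidean and induced norms are $|\cdot|$ and $\|\cdot\|$. We write $X^\dagger$ for the pseudoinverse, $\operatorname{col}$ for vertical stacking, and $\Delta X(t):=X(t+1)-X(t)$.

Section II states the problem and Section III constructs the controller. Section IV contains the two theorems and the algorithm. Section V applies them to two families of systems, and Section VI concludes. The propositions and theorems are proved in the Appendix.

## II. Preliminaries

We study the system
$$
x(t+1)=A(t)x(t)+B(t)u(t)+w(t),\qquad y(t)=C(t)x(t)+v(t),\tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $|w(t)|,|v(t)|\le\bar w$. The system of [4] has $C=I$ and $\bar w=0$.

**Assumption 1 (Variation of order $k$).** There are $M\ge1$, $\varepsilon>0$ and $k\in\mathbb N_+\cup\{\infty\}$ such that each $X\in\{A,B,C\}$ satisfies
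$$
\|\Delta^jX(t)\|\le M\,j!\,\varepsilon^j\qquad\text{for all } t,j\in\mathbb N\text{ with } j\le k .
$$

For $k=1$, this says that the matrices are bounded and Lipschitz with constant $L=M\varepsilon$. The case $k=\infty$ includes $X(t)=\bar X(\varepsilon t)$, where $\bar X$ is analytic and bounded by $M$ within distance one of $[0,\infty)$.

Let $\Phi(t,s):=A(t-1)\cdots A(s)$, with $\Phi(s,s)=I$. For $\nu,\mu\in\mathbb N_+$, define
$$
\begin{aligned}
G(t)&:=\begin{bmatrix}\Phi(t+\nu,t+1)B(t)&\cdots&B(t+\nu-1)\end{bmatrix},\\
O(t)&:=\operatorname{col}\big(C(t+j)\Phi(t+j,t)\big)_{j=0}^{\mu-1}.
\end{aligned}
$$

**Assumption 2 (Uniform controllability and observability).** For all $t\in\mathbb N$, $G(t)G(t)^\top\succeq M^{-2}I$ and $O(t)^\top O(t)\succeq M^{-2}I$.

When $C=I$ we take $\mu=1$. Assumption 2 is then a uniform version of the pointwise controllability assumed in [4]. It holds, for suitable $M$ and $\nu$, on all sufficiently slow trajectories in a compact set of controllable pairs. Remark 2 treats systems without this uniformity.

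**Problem 1 (Fastest regulation).** Knowing only $m,p,M,\nu,\mu,k,\varepsilon,\bar w$, find a causal output feedback such that
$$
|x(t)|\le c\,\big(\lambda^t|x(0)|+\bar w\big)\qquad\text{for all }t\in\mathbb N,\tag{2}
$$
with the rate $\lambda$ as small as possible. The constant $c$ must be common to all admissible systems, noises and initial states.

The answer is expressed through
$$
T:=\nu+\mu-1,\qquad \omega_k(s):=\min\{(js)^j:\ j\in\mathbb N_+,\ j\le k\}.
$$
For small $s>0$ we have $\omega_k(s)=(ks)^k$ if $k$ is finite, and $\omega_\infty(s)=e^{-\Theta(1/s)}$.

## III. Data-driven model and adaptation mechanism

We first describe the timing of the controller, which reduces (1) to a regression with a slowly varying coefficient. We then enclose this coefficient in a recursively updated set, from which the inputs are chosen.

### A. Periodically planned inputs

Time is divided into periods $\mathcal T_i:=\{iT,\dots,(i+1)T-1\}$. The first $\mu-1$ inputs of each period are zero. At time $iT+\mu-1$ the controller knows
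$$
\xi_i:=\operatorname{col}\big(y(iT),\dots,y(iT+\mu-1)\big),
$$
and it selects the remaining $\nu$ inputs of the period, stacked in $U_i$. Let $z_i:=\operatorname{col}(\xi_i,U_i)\in\mathbb R^d$, where $d:=p\mu+m\nu$.

**Proposition 1 (Lifted model).** Under Assumptions 1 and 2, there are matrices $\Theta_i$, determined by $A,B,C$, and constants $b,\kappa\ge1$, depending only on $M,\nu,\mu$, such that:

(i) $\xi_{i+1}=\Theta_iz_i+\eta_i$ with $|\eta_i|\le b\bar w$;

(ii) $\|\Delta^j\Theta_i\|\le b\,j!\,(b\varepsilon)^j$ for $0\le j\le k$, where the differences are taken in $i$;

(iii) for every $\xi$ there is $U$ with $|U|\le\kappa|\xi|$ and $\Theta_i\operatorname{col}(\xi,U)=0$;

(iv) $|\xi_0|\le b(|x(0)|+\bar w)$, and $|x(t)|\le b(|z_i|+\bar w)$ for $t\in\mathcal T_i$.

### B. A recursive set of models

Fix an integer $1\le q\le k$, and put
$$
\tau:=4d,\qquad \delta:=b\,(q\tau b\varepsilon)^q,\qquad \bar s:=\tau qb^2 .
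$$
We estimate $\Theta_i$ together with its scaled differences,
$$
\Xi_i:=\begin{bmatrix}\Theta_i&\tau\Delta\Theta_i&\cdots&\tau^{q-1}\Delta^{q-1}\Theta_i\end{bmatrix}.
$$
Let $F:=I+J/\tau\in\mathbb R^{qd\times qd}$, where $J$ has blocks $I_d$ on its first block subdiagonal and zeros elsewhere. If $q\tau b\varepsilon\le1$, Proposition 1(ii) gives
$$
\Xi_{i+1}=\Xi_iF+D_i,\qquad \|D_i\|\le\delta/\tau,\qquad \|\Xi_i\|^2\le\bar s/\tau,\tag{3}
$$
where $D_i=[\,0\ \cdots\ 0\ \ \tau^{q-1}\Delta^q\Theta_i\,]$.

Define $\varphi_i:=\operatorname{col}(z_i,0)\in\mathbb R^{qd}$, so that $\Xi_i\varphi_i=\Theta_iz_i$, and let $r_i:=\tau b^2\bar w^2+\delta^2|z_i|^2$. Starting from $\hat\Xi_0=0$ and $S_0=\bar sI$, the estimator is
$$
\begin{aligned}
\Lambda_i&=S_i^{-1}+r_i^{-1}\varphi_i\varphi_i^\top+\bar s^{-1}I,\\
\hat\Xi_{i+1}&=\big(\hat\Xi_iS_i^{-1}+r_i^{-1}\xi_{i+1}\varphi_i^\top\big)\Lambda_i^{-1}F,\\
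S_{i+1}&=(1+3/\tau)\big(F^\top\Lambda_i^{-1}F+(\delta^2/\tau)I\big).
\end{aligned}\tag{4}
$$
If $r_i=0$, then $\varphi_i=0$ and $\eta_i=0$, and negative powers of $r_i$ are read as zero. The set of models retained at step $i$ is
$$
\Sigma_i:=\{\Xi:\ (\Xi-\hat\Xi_i)^\top(\Xi-\hat\Xi_i)\preceq S_i\}.
$$

An input that works for every model in $\Sigma_i$ need not exist. We ask only that the predicted output be comparable to, or smaller than, its own uncertainty.

**Problem 2 (Choosing the inputs).** Find $U_i$ such that
$$
|U_i|\le\kappa|\xi_i|,\qquad |\hat\Xi_i\varphi_i|^2\le2\big(\varphi_i^\top S_i\varphi_i+r_i\big).\tag{5}
$$

**Proposition 2 (Feasibility).** Let Assumptions 1 and 2 hold, and let $q\tau b\varepsilon\le1$. For every $i\in\mathbb N$, we have $\Xi_i\in\Sigma_i$ and $0\prec S_i\preceq2\bar sI$. Moreover, Problem 2 has a solution, and every solution gives
$$
|\xi_{i+1}|^2\le8\big(\varphi_i^\top S_i\varphi_i+r_i\big).\tag{6}
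$$

**Remark 1 (Computation).** Both sides of the second inequality in (5) are quadratic in $U_i$. Minimizing their difference over the ball $|U_i|\le\kappa|\xi_i|$ is a trust-region subproblem. It can be solved globally even when it is nonconvex [17].

## IV. Stability analysis, optimality and algorithmic realization

### A. Stability analysis

By (6), the output can be large relative to $\sqrt{r_i}$ only after a step in an uncertain direction. Such a step reduces the volume of $\Sigma_i$. The main theorem follows by balancing these two effects.

**Theorem 1 (Decay rate of the closed loop).** Let Assumptions 1 and 2 hold, put $c_+:=66\kappa b^2T$, and suppose that
$$
\theta_*:=\omega_k\big(c_+(m+p)\varepsilon\big)\le\tfrac12 .
$$
Let $q$ attain the minimum defining $\theta_*$, and apply (4) and (5). Then, simultaneously for all $\theta\in[\theta_*,\frac12]$ and $t\in\mathbb N$,
$$
|x(t)|\le c\,\theta^{-qd-1}\big(\theta^{t/T}|x(0)|+\bar w\big),\tag{7}
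$$
where $c$ depends only on $M,\nu,\mu,m,p,q$. In particular, (2) holds with $\lambda=\theta_*^{1/T}$.

The constant $c_+$ does not depend on $k$, $\varepsilon$ or the dimensions. Without noise, the state converges exponentially to zero. For finite $k$, taking $\theta=\frac12$ in (7) bounds the overshoot and the noise gain independently of $\varepsilon$. These bounds grow at least exponentially with the dimension. Exponential growth is unavoidable without an initial stabilizing gain [14].

**Remark 2 (Without uniform controllability).** Let $C=I$ and $k=q=1$. In place of Assumption 2, suppose that each pair $(A(t),B(t))$ admits $K$ and $P$, unknown to the controller, with
$$
\|K\|\le\bar K,\qquad\sigma_1I\preceq P\preceq\sigma_2I,\qquad(A+BK)^\top P(A+BK)\preceq\lambda_0P ,
$$
for known $\bar K,\sigma_1,\sigma_2>0$ and $\lambda_0\in(0,1)$. Controllability is used only in Proposition 1(iii). The later proofs need only $|\Theta_i\operatorname{col}(\xi,U)|\le\delta|\xi|$ there, and they allow any $\delta\in[b^2\tau\varepsilon,b]$ and $\theta\in[6e\kappa\delta,\frac12]$.

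Freeze the matrices at time $iT$ and take $U=\operatorname{col}(K(A+BK)^j\xi)_{j<T}$. Then $|U|\le\kappa|\xi|$ with $\kappa\ge1$ independent of $T$, and
$$
|\Theta_i\operatorname{col}(\xi,U)|\le\big(\sqrt{\sigma_2/\sigma_1}\,\lambda_0^{T/2}+c_T\varepsilon\big)|\xi|,
$$
with $c_T$ independent of $\varepsilon$. Given $\hat\lambda\in(\lambda_0,1)$, set $\delta=\hat\lambda^{T/2}/(6e\kappa)$, choose $T$ large, and then take $\varepsilon$ small. This gives (2) with $\lambda=\hat\lambda^{1/2}$. Thus the rate in [4] is also obtained without a feasibility hypothesis, for sufficiently slow variation.

### B. Optimality of the rate

Fix matrices $A_0,B_0,C_0$ and $\rho\in(0,1]$. Let $\mathcal C$ be the class of systems (1) with $\bar w=0$, $C(t)=C_0$ and
$$
\big\|\Delta^j[\,A(t)-A_0\ \ \ B(t)-B_0\,]\big\|\le\rho\,j!\,\varepsilon^j\qquad(t,j\in\mathbb N,\ j\le k).
$$
Suppose that $H\in\mathbb R^{\ell\times n}$ and $\Gamma\in\mathbb R^{n\times\ell}$, with $\ell\ge1$, satisfy
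$$
\begin{aligned}
C_0A_0^j\Gamma&=0\quad(0\le j<\mu-1), & HA_0^jB_0&=0\quad(0\le j<\nu-1),\\
HA_0^j\Gamma&=0\quad(0\le j<T-1), & HA_0^{T-1}\Gamma&=I_\ell .
\end{aligned}\tag{8}
$$
These conditions say that a perturbation entering through $\Gamma$ reaches $Hx$ before any reaction to it can. Section V shows that they can be met for every controllable pair with measured state. Below, a controller is any measurable causal function of the outputs and of an independent random seed.

**Theorem 2 (Lower bound).** Assume (8). There is $c_->0$, depending only on $T$, $\rho$ and $\|\Gamma\|\|H\|$, with the following property. Let $k\in\mathbb N_+\cup\{\infty\}$ and $0<\varepsilon\le1/\ell$. For every controller and every sufficiently large $i$, there are a system in $\mathcal C$ and a unit vector $x(0)$ such that
$$
|x(iT)|\ge\omega_k(c_-\ell\varepsilon)^i
$$
with probability at least $1-2^{-i}$ over the seed.

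The system may depend on $i$, but not on the seed. Since $c$ in (2) is common to the class, no rate below $\omega_k(c_-\ell\varepsilon)^{1/T}$ is achievable on $\mathcal C$.

### C. The control algorithm

The controller of Theorem 1 is summarized below. Its memory and the size of its design problem do not grow with time.

**Algorithm 1.** *Input:* $m,p,M,\nu,\mu,k,\varepsilon,\bar w$.

Compute $b,\kappa,q,\tau,\delta,\bar s$, and set $\hat\Xi_0=0$ and $S_0=\bar sI$. For $i=0,1,\dots$:

1. Apply $\mu-1$ zero inputs and form $\xi_i$.
2. If $i\ge1$, compute $\hat\Xi_i$ and $S_i$ from (4).
3. Solve Problem 2 as in Remark 1.
4. Apply the $\nu$ inputs in $U_i$.

## V. Examples

Let $\lambda^*(\mathcal C)$ be the infimum of the rates $\lambda$ for which some controller achieves (2) on $\mathcal C$.

**Corollary 1 (Measured state).** Let $(A_0,B_0)$ be any controllable pair, with controllability index $\nu$, and let $C_0=I$. For each sufficiently small $\rho>0$ there are $c_1,c_2,\varepsilon_0>0$ such that, for all $k$ and all $\varepsilon\le\varepsilon_0$,
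$$
\omega_k(c_1\varepsilon)\le\lambda^*(\mathcal C)^\nu\le\omega_k(c_2\varepsilon).
$$
Thus, as $\varepsilon\to0$, the optimal rate is $\Theta(L^{1/\nu})$ for Lipschitz variation with $L=\rho\varepsilon$. It is $\Theta(\varepsilon^{k/\nu})$ for each finite $k$, and $e^{-\Theta(1/\varepsilon)}$ for $k=\infty$.

*Proof.* On $\mathcal C$, the matrix $G(t)$ differs from its nominal value by $O(\rho)$. For small $\rho$, Assumptions 1 and 2 therefore hold with $\mu=1$ and a common $M$, and Theorem 1 gives the upper bound.

Let the rows of $H$ be a basis of the left kernel of $[B_0\ \cdots\ A_0^{\nu-2}B_0]$, with $H=I$ if $\nu=1$. This kernel is nonzero because $\nu$ is minimal, and $HA_0^{\nu-1}B_0$ has full row rank by controllability. Hence $\Gamma=B_0(HA_0^{\nu-1}B_0)^\dagger$ satisfies (8), and Theorem 2 applies. $\square$

**Corollary 2 (Output feedback and dimension).** For all $\nu,\mu\in\mathbb N_+$ there are $M,\rho,c_1,c_2>0$ with the following property. For every $\ell\in\mathbb N_+$ there is a triple $(A_0,B_0,C_0)$ with $m=\mu\ell$ and $p=\nu\ell$ whose class $\mathcal C$ satisfies Assumptions 1 and 2, and
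$$
\omega_k\big(c_1(m+p)\varepsilon\big)\le\lambda^*(\mathcal C)^{\nu+\mu-1}\le\omega_k\big(c_2(m+p)\varepsilon\big)
$$
for all $k$ and all $\varepsilon$ with $c_2(m+p)\varepsilon\le\frac12$.

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_T$ be the standard basis of $\mathbb R^T$, and take
$$
A_0=[\mathbf e_2\ \cdots\ \mathbf e_T\ \ 0]\otimes I_\ell,\quad B_0=[\mathbf e_1\ \cdots\ \mathbf e_\mu]\otimes I_\ell,\quad C_0=[\mathbf e_\mu\ \cdots\ \mathbf e_T]^\top\otimes I_\ell .
$$
This triple is controllable in $\nu$ steps and observable in $\mu$ steps. Its norms, and the extreme singular values of its controllability and observability matrices, do not depend on $\ell$. Hence $M$ and $\rho$ can be chosen independently of $\ell$. Condition (8) holds with $\Gamma=\mathbf e_1\otimes I_\ell$ and $H=\mathbf e_T^\top\otimes I_\ell$. Apply Theorems 1 and 2, using $m+p=(T+1)\ell$. $\square$

## VI. Conclusion

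For bounded, uniformly controllable and observable systems with sufficiently slow variation, an always feasible data-driven design attains the rate $\omega_k(c_+(m+p)\varepsilon)^{1/(\nu+\mu-1)}$. As a general bound, this can be improved only in the constant $c_+$. Under state measurement, its dependence on $\varepsilon$ is optimal around every controllable pair. The exact constants, and the optimal exponent around an arbitrary output-feedback triple, are not determined here.

## Appendix

### Proof of Proposition 1

All constants in this proof depend only on $M,\nu,\mu$. Write $O_i=O(iT)$, $G_i=G(iT+\mu-1)$ and $\Phi_i=\Phi((i+1)T,iT)$. Since the first $\mu-1$ inputs of each period vanish,
$$
\xi_i=O_ix(iT)+\eta_i',\qquad x((i+1)T)=\Phi_ix(iT)+G_iU_i+\eta_i'',
$$
where $|\eta_i'|$ and $|\eta_i''|$ are at most a constant times $\bar w$. Assumption 2 gives $\|O_i^\dagger\|,\|G_i^\dagger\|\le M$ and $x(iT)=O_i^\dagger(\xi_i-\eta_i')$. This yields (i) with
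$$
\Theta_i=O_{i+1}\begin{bmatrix}\Phi_iO_i^\dagger&G_i\end{bmatrix}.
$$
It also yields (iv), after at most $T$ steps of (1). Item (iii) holds with $U=-G_i^\dagger\Phi_iO_i^\dagger\xi$ and $\kappa=M^{T+2}$.

For (ii), fix a finite $k'\le k$. For a bounded matrix sequence $X$, define
$$
\|X\|_{a}:=\sum_{j=0}^{k'}\frac{\sup_t\|\Delta^jX(t)\|}{j!\,a^j}.
$$
This norm does not increase under forward shifts. It is submultiplicative by the Leibniz rule
$$
\Delta^j(XY)(t)=\sum_{l=0}^j\binom jl\Delta^lX(t)\,\Delta^{j-l}Y(t+l).
$$
Assumption 1 gives $\|A\|_{2\varepsilon},\|B\|_{2\varepsilon},\|C\|_{2\varepsilon}\le2M$. Hence $O$, $G$, $\Phi(\cdot+T,\cdot)$ and $Y:=O^\top O$ have $\|\cdot\|_{2\varepsilon}$ at most some $b_1\ge1$ that is independent of $k'$.

Take $a=4b_1M^2\varepsilon$. The terms with $j\ge1$ in $\|Y\|_a$ sum to at most $2\varepsilon b_1/a=1/(2M^2)$. Apply the Leibniz rule to $YY^{-1}=I$, isolate the term $l=0$, and use $\|Y(t)^{-1}\|\le M^2$. This gives
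$$
\|Y^{-1}\|_a\le M^2+\tfrac12\|Y^{-1}\|_a ,
$$
so $\|Y^{-1}\|_a\le2M^2$. Since $O^\dagger=Y^{-1}O^\top$, the sequence
$$
\Theta(t):=O(t+T)\begin{bmatrix}\Phi(t+T,t)O(t)^\dagger&G(t+\mu-1)\end{bmatrix}
$$
satisfies $\|\Theta\|_a\le b_2$, with $b_2$ independent of $k'$. Finally, $\Theta_i=\Theta(iT)$, and a $j$th difference with step $T$ is a sum of $T^j$ shifted differences with step one. Thus $\|\Delta^j\Theta_i\|\le b_2\,j!\,(Ta)^j$ for $j\le k'$. Taking $b$ large enough proves (ii). $\square$

### Proof of Proposition 2

Let $E_i=\Xi_i-\hat\Xi_i$. By (3), $E_0^\top E_0\preceq S_0$. Suppose that $E_i^\top E_i\preceq S_i$. From (3), (4) and Proposition 1(i),
$$
E_{i+1}=\big(E_iS_i^{-1}-r_i^{-1}\eta_i\varphi_i^\top+\bar s^{-1}\Xi_i\big)\Lambda_i^{-1}F+D_i=XY,
$$
where
$$
X=\begin{bmatrix}E_iS_i^{-1/2}&-r_i^{-1/2}\eta_i&\bar s^{-1/2}\Xi_i&\dfrac{\sqrt\tau}{\delta}D_i\end{bmatrix},\qquad
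Y=\begin{bmatrix}S_i^{-1/2}\Lambda_i^{-1}F\\ r_i^{-1/2}\varphi_i^\top\Lambda_i^{-1}F\\ \bar s^{-1/2}\Lambda_i^{-1}F\\ (\delta/\sqrt\tau)I\end{bmatrix}.
$$
The first block of $X$ has squared norm at most $1$, and each other block has squared norm at most $1/\tau$. Moreover, $Y^\top Y=F^\top\Lambda_i^{-1}F+(\delta^2/\tau)I$. Hence $E_{i+1}^\top E_{i+1}\preceq S_{i+1}$, which completes the induction.

Positivity of $S_i$ is clear from (4). The upper bound $S_{i+1}\preceq2\bar sI$ follows from $\Lambda_i^{-1}\preceq\bar sI$, $\tau\ge8$, $\|F\|\le9/8$ and $\delta\le b$.

For the input given by Proposition 1(iii) we have $|\Theta_iz_i|\le\delta|z_i|\le\sqrt{r_i}$. Therefore
$$
|\hat\Xi_i\varphi_i|\le|E_i\varphi_i|+|\Theta_iz_i|\le(\varphi_i^\top S_i\varphi_i)^{1/2}+\sqrt{r_i},
$$
which implies (5). For any solution of (5),
$$
|\xi_{i+1}|\le|\hat\Xi_i\varphi_i|+|E_i\varphi_i|+|\eta_i|\le2\sqrt2\,(\varphi_i^\top S_i\varphi_i+r_i)^{1/2}.
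$$
This is (6). $\square$

### Proof of Theorem 1

Since $d\le T(m+p)$ and $24e<66$,
$$
6\kappa e^q\delta\le(24e\,\kappa b^2qd\varepsilon)^q\le\theta_*\le\tfrac12 .
$$
In particular $q\tau b\varepsilon\le1$, so Proposition 2 applies. Fix $\theta\in[\theta_*,\frac12]$ and define
$$
a:=\Big(\frac{\theta}{6\kappa e^q}\Big)^2\ge\delta^2,\qquad\Psi_i:=\det(I+S_i/a),\qquad V_i:=\Psi_i|\xi_i|^2 .
$$
These quantities are used only in the analysis. We claim that
$$
\Psi_{i+1}\big(\varphi_i^\top S_i\varphi_i+r_i\big)\le e^{2q}\,\Psi_i\big(a|z_i|^2+r_i\big).\tag{9}
$$

Both sides vanish if $r_i=0$. Otherwise, let
$$
S':=(S_i^{-1}+r_i^{-1}\varphi_i\varphi_i^\top)^{-1}=S_i-\frac{S_i\varphi_i\varphi_i^\top S_i}{r_i+\varphi_i^\top S_i\varphi_i}\succeq\Lambda_i^{-1}.
$$
The determinant formula for a rank-one update gives
$$
\frac{\det(S'+aI)}{\det(S_i+aI)}=\frac{r_i+a\,\varphi_i^\top S_i(S_i+aI)^{-1}\varphi_i}{r_i+\varphi_i^\top S_i\varphi_i}\le\frac{r_i+a|z_i|^2}{r_i+\varphi_i^\top S_i\varphi_i}.
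$$
Next, $\delta^2\le a$ and $F^\top F\succeq(1-1/\tau)^2I$ imply
$$
S_{i+1}+aI\preceq\frac{(1+3/\tau)(1+1/\tau)}{(1-1/\tau)^2}\,F^\top(S'+aI)F\preceq e^{8/\tau}F^\top(S'+aI)F .
$$
These matrices have size $qd$. Since $\det F=1$ and $8qd/\tau=2q$, taking determinants proves (9).

Combining (6), (9) and $|z_i|^2\le2\kappa^2|\xi_i|^2$, we obtain
$$
V_{i+1}\le8e^{2q}\Psi_i\big(4a\kappa^2|\xi_i|^2+\tau b^2\bar w^2\big)\le\theta^2V_i+8e^{2q}\tau b^2\Psi_i\bar w^2 .
$$
Proposition 2 gives $1\le\Psi_i\le(1+2\bar s/a)^{qd}\le c'\theta^{-2qd}$. Iterating, with $\theta\le\frac12$, yields
$$
|\xi_i|\le c''\theta^{-qd}\big(\theta^i|\xi_0|+\bar w\big),
$$
where $c'$ and $c''$ depend only on $b,\kappa,q,d$. For $t\in\mathcal T_i$ we have $\theta^i\le\theta^{t/T-1}$. Proposition 1(iv) now gives (7). $\square$

### Proof of Theorem 2

Set
$$
R:=4\min\{k\ell,1/\varepsilon\}\ge4,\qquad
\gamma:=\begin{cases}(k\ell\varepsilon)^k,&k\ell\varepsilon\le1,\\1,&\text{otherwise.}\end{cases}
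$$
Then $\gamma(4/R)^j\le\varepsilon^j$ for $0\le j\le k$. Let $\alpha:=c_0\gamma$, where $c_0:=\min\{1,\rho/(18\|\Gamma\|\|H\|)\}$. Fix $i$ with $N:=iT\ge R$, and a unit vector $x(0)$ with $|Hx(0)|=\|H\|$.

*Step 1: A random system.* Let $Z_0,Z_1,\dots$ be independent $\ell\times\ell$ matrices with independent $\mathcal N(0,1/\ell)$ entries. They satisfy $\mathbb E\|Z_j\|\le2$ [18]. Define
$$
Z(\zeta):=\operatorname{sech}(\zeta/R)\sum_{j\ge0}\tanh^j(\zeta/R)\,Z_j,\qquad W(\zeta):=\alpha e^{-\zeta/N}Z(\zeta).
$$
These functions are almost surely analytic on the strip $|\operatorname{Im}\zeta|<\pi R/4$, where $|\tanh(\zeta/R)|<1$. We take $A(t)=A_0+\Gamma W(t)H$ and $B(t)=B_0$.

We will use twice the identity
$$
\operatorname{sech}(a-a')-\operatorname{sech}a\,\operatorname{sech}a'=\tanh a\,\tanh a'\,\operatorname{sech}(a-a').\tag{10}
$$
It shows that, on the real axis, the entries of $Z$ are independent Gaussian processes with covariance $\ell^{-1}\operatorname{sech}((t-s)/R)$. Hence the law of the analytic function $Z$ is invariant under real shifts.

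For $|\zeta|\le\frac12$, comparison of power series gives $|\tanh\zeta|\le\tan\frac12$ and $|\operatorname{sech}\zeta|\le\sec\frac12$. Consider the closed disc of radius $R/2$ about $s_l:=lR/2$, for $l\in\mathbb N$. On this disc,
$$
\mathbb E\sup\|W\|\le\alpha e^{1/2}e^{-s_l/N}\,\frac{2\sec\frac12}{1-\tan\frac12}\le9\alpha e^{-s_l/N}.
$$
Let $\mathcal E_l$ be the event that $\|W\|\le18\alpha$ on this disc. By Markov's inequality,
$$
\mathbb P(\mathcal E_l)\ge1-\tfrac12e^{-s_l/N}\ge2^{-\exp(-s_l/N)} .
$$

The Gaussian correlation inequality [19] states that a centered Gaussian measure on a finite-dimensional space satisfies $\mathbb P(K_1\cap K_2)\ge\mathbb P(K_1)\mathbb P(K_2)$ for closed convex sets $K_1,K_2$ symmetric about the origin. Apply it to the constraints at finitely many points of finitely many discs, and let these points increase to dense subsets of all the discs. Since $\sum_le^{-s_l/N}\le1+2N/R\le N$, the event $\mathcal E:=\bigcap_l\mathcal E_l$ satisfies
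$$
\mathbb P(\mathcal E)\ge2^{-N}.\tag{11}
$$

Every real $s\ge0$ lies within $R/4$ of some $s_l$. On $\mathcal E$, Cauchy's estimate therefore gives $\|W^{(j)}(s)\|\le18\alpha\,j!\,(4/R)^j$. The same bound holds for $\Delta^jW(t)$, which is an average of $W^{(j)}$ over $[t,t+j]$. Thus the system belongs to $\mathcal C$ on $\mathcal E$.

*Step 2: The controller reacts late.* In Steps 2–4 the seed is fixed, and we do not condition on $\mathcal E$. Put $\chi(t):=Hx(t)$ and $g(t):=Z(t)\chi(t)$, so that
$$
x(t+1)=A_0x(t)+B_0u(t)+\alpha e^{-t/N}\Gamma g(t).
$$
Let $\mathcal F_t$ be generated by $g(0),\dots,g(t-1)$. By the first condition in (8) and induction, $y(t)$ and $u(t)$ depend only on those $g(s)$ with $s\le t-\mu$. By the other conditions, $\chi(t+T)$ involves only the inputs up to time $t+\mu-1$ and the $g(s)$ with $s\le t$. More precisely,
$$
\chi(t+T)=f(t)+\alpha e^{-t/N}g(t),\tag{12}
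$$
where $f(t)$ is $\mathcal F_t$-measurable. Likewise, $\chi(0),\dots,\chi(T-1)$ are deterministic. Hence $\chi(0),\dots,\chi(t+T-1)$ are all $\mathcal F_t$-measurable.

*Step 3: The uncertainty left by any experiment.* Each $g(s)$ is a linear observation of $Z$ with $\mathcal F_s$-measurable coefficients. By induction on $t$, conditioning on $\mathcal F_t$ is therefore ordinary Gaussian conditioning, with the vectors $\chi(s)$ held fixed. The rows of $Z(t)$ are conditionally independent and Gaussian, with common covariance $P_t/\ell$, where
$$
P_t=I-Y^\top Q^{-1}Y,\qquad Q_{ss'}=\operatorname{sech}\Big(\frac{s-s'}R\Big)\chi(s)^\top\chi(s').
$$
Here $s,s'$ range over the times before $t$ at which $\chi\ne0$, and row $s$ of $Y$ is $\operatorname{sech}((t-s)/R)\,\chi(s)^\top$. In particular, $P_0=I$. The kernel $\operatorname{sech}$ is strictly positive definite, so $Q\succ0$ by the Schur product theorem.

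By (10), $Q-YY^\top=DQD$ with $D=\operatorname{diag}(\tanh((t-s)/R))$. Consequently, whatever the vectors $\chi(s)$ are,
$$
\det P_t=\frac{\det(Q-YY^\top)}{\det Q}=(\det D)^2\ge\exp\Big(2\int_0^\infty\ln\tanh(s/R)\,ds\Big)=e^{-\pi^2R/4}.
$$
The inequality of arithmetic and geometric means gives
$$
\operatorname{tr}P_t\ge\ell\,e^{-\pi^2R/(4\ell)}.\tag{13}
$$

*Step 4: Propagation of the uncertainty.* Let $X$ be a Gaussian vector with identity covariance and any mean, and let $P\succeq0$ be nonzero. Diagonalizing $P$ gives $\mathbb Ee^{-sX^\top PX}\le(1+2s\operatorname{tr}P)^{-1/2}$ for $s>0$. Taking $s=1/(a^2\operatorname{tr}P)$ yields $\mathbb P(X^\top PX\le a^2\operatorname{tr}P)\le2a$ for every $a>0$. Therefore
$$
\mathbb E\Big[\Big(\frac{X^\top PX}{\operatorname{tr}P}\Big)^{-1/4}\Big]\le\int_0^\infty\min\{1,2s^{-2}\}\,ds<3.\tag{14}
$$

Let $\sigma_t:=(\chi(t)^\top P_t\chi(t))^{1/2}$. By (12), conditionally on $\mathcal F_t$, the vector $\chi(t+T)$ is Gaussian with covariance $\alpha^2e^{-2t/N}\sigma_t^2I/\ell$. The matrix $P_{t+T}$ is $\mathcal F_t$-measurable by Step 2. For $t=0,T,\dots,N-T$, inequalities (13) and (14) give
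$$
\mathbb E\big[\sigma_{t+T}^{-1/2}\mid\mathcal F_t\big]\le3(\beta\sigma_t)^{-1/2},\qquad\beta:=\alpha\,e^{-1-\pi^2R/(8\ell)} .
$$
These $\sigma_t$ are almost surely positive, by induction from $\sigma_0=\|H\|$. Since $P_N\preceq I$, we have $\sigma_N\le\|H\||x(N)|$, and hence
$$
\mathbb E\big[|x(N)|^{-1/2}\big]\le(3\beta^{-1/2})^i .
$$
With $c':=4^{-T}/36$, Markov's inequality gives
$$
\mathbb P\big(|x(N)|<(c'\beta)^i\big)\le2^{-N-i}.\tag{15}
$$

*Step 5: Selection of a system.* Average (15) over the seed, and condition on $\mathcal E$. By (11), the conditional probability is at most $2^{-i}$. By Fubini's theorem, some realization in $\mathcal E$ satisfies $|x(N)|\ge(c'\beta)^i$ with probability at least $1-2^{-i}$ over the seed.

It remains to bound $\beta$. If $k\ell\varepsilon\le1$, then
$$
\gamma e^{-\pi^2R/(8\ell)}\ge(ke^{-5}\ell\varepsilon)^k.
$$
Otherwise, $j:=\lfloor1/(\ell\varepsilon)\rfloor$ satisfies $1/(2\ell\varepsilon)\le j\le k$, and
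$$
\gamma e^{-\pi^2R/(8\ell)}\ge e^{-5/(\ell\varepsilon)}\ge e^{-10j}\ge(je^{-10}\ell\varepsilon)^j .
$$
In both cases $c'\beta\ge c'c_0e^{-1}\omega_k(e^{-10}\ell\varepsilon)$. Since $c\,\omega_k(s)\ge\omega_k(cs)$ for $0<c\le1$, the theorem holds with $c_-=c'c_0e^{-11}$. $\square$
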